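# Distributionally Robust Secrecy Capacity under Block Wasserstein Ambiguity

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a wiretap channel with square channel matrices whose two additive noises are known only to be close, in Wasserstein-2 distance, to nondegenerate Gaussian laws. The legitimate receiver's noise is i.i.d. The eavesdropper's noise may have memory, subject to a transportation budget of $nr^2>0$ over a block of length $n$. We determine the strong secrecy capacity when this budget holds almost surely, and the largest guaranteed equivocation rate when it holds in expectation. The two coincide. If the eavesdropper's matrix is invertible, they are given by a single-letter log-determinant minimax formula, and the worst-case noise carries a quantized description of itself. In the scalar case, the capacity vanishes below a positive power threshold. It is also strictly smaller than the value given by the worst i.i.d. Gaussian noises whenever that value is positive. If the eavesdropper's matrix is singular, every $r>0$ reduces the capacity to that of signaling in its null space.

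*Keywords-* distributionally robust coding, Wasserstein distance, wiretap channel, compound channel, artificial noise, dirty paper coding.

## I. Introduction

### A. Literature context

Physical-layer security relies on the noise at an eavesdropper's receiver, which the designer of the system cannot measure. A secrecy guarantee should therefore tolerate errors in the assumed noise distribution.

For reliable communication, Malik, Kargin, Kostina and Hassibi [1] model such errors by a ball in the Wasserstein-2 distance
$$
W_2(P_1,P_2)=\Big(\inf \mathbb E\|Z_1-Z_2\|^2\Big)^{1/2},
$$
where the infimum is over couplings of $P_1$ and $P_2$. They show that when the ball has a Gaussian center, its worst member is Gaussian. We ask what happens when such a ball also surrounds the noise of an eavesdropper. The relevant member is then the one that hides the least, and the maximum-entropy property of the Gaussian no longer identifies it.

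The wiretap channel is due to Wyner [2]. With known Gaussian noise, its capacity was found in [3] for scalar channels and in [4]–[6] for vector channels. Work on compound and arbitrarily varying Gaussian wiretap channels [7]–[9] places the uncertainty in the channel gains and keeps the noise Gaussian. Loyka and Merhav [10] allow non-Gaussian noise of known law, with a helper who describes it to the legitimate parties. In differential privacy, Mironov [11] showed that rounding the noise can destroy the protection it offers.

The closest technical work concerns the *helper problem* and the dirty multiple-access channel [13]–[15], which extend Costa's dirty paper channel [12]. There, a power-limited node that knows a Gaussian interference assists another transmitter. A block Wasserstein perturbation acts as such a helper, working for the eavesdropper. Those papers determine the helper's capacity only in some parameter ranges, and they have no secrecy constraint.

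### B. Contributions

We determine the robust secrecy capacity for all square channel matrices, nondegenerate Gaussian centers, powers, and radii $r>0$, in the block model of Section II-A (Theorems II.1 and II.4). To our knowledge, no exact secrecy capacity under Wasserstein ambiguity in the noise was previously known.

The main step is Lemma II.2. It shows that once the transmitter optimizes its artificial noise, a dirty paper code for the helper leaves the eavesdropper with a residual noise no worse than the legitimate receiver's. This gives a converse against every code, without a solution of the helper problem in general.

Several ingredients are borrowed. In the scalar case, our leakage function $R_e$ is the sum capacity of Yang, Liang, Shamai and Poor [15, Thm. 4], and the auxiliary variable in Appendix A is that of [12], [13], [15]. The use of optimality conditions in that appendix follows the channel enhancement argument of [6]. Artificial noise appears in [16], and seeded extractors are used for wiretap coding in [17], [18].

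*Notation.* Logarithms are natural, $x^+=\max\{x,0\}$, and $\log^+x=(\log x)^+$. For matrices, $|\cdot|$ is the determinant, $\preceq$ is the Löwner order, and $\langle A,A'\rangle=\operatorname{tr}(A^\top A')$. We write $x^n=(x_1,\dots,x_n)$, and matrices act on such sequences letter by letter. The density of $\mathcal N(0,\Sigma)^{\otimes n}$ is $\varphi_\Sigma$. Total variation is abbreviated TV. The Bures-Wasserstein distance is given by
$$
\mathrm{BW}(\Sigma,\Sigma')^2=\operatorname{tr}\Sigma+\operatorname{tr}\Sigma'-2\operatorname{tr}\big[(\Sigma^{1/2}\Sigma'\Sigma^{1/2})^{1/2}\big].
$$
The letter $c$ denotes positive constants that do not depend on the blocklength or on the unknown noise laws.

## II. Main results

Theorem II.1 treats an invertible eavesdropper matrix, and Theorem II.4 treats a singular one.

### A. Wiretap Coding

Fix $H,G\in\mathbb R^{d\times d}$, covariances $\Sigma_b,\Sigma_\circ\succ0$, a power $B>0$, and radii $r_b\ge0$ and $r>0$. An encoder with private randomness maps a uniform message $M\in\mathcal M_n$ to $X^n$, with $\|X^n\|^2\le nB$ almost surely. There is no shared key. The legitimate receiver (Bob) and the eavesdropper (Eve) observe
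$$
Y_{b,i}=HX_i+Z_{b,i},\qquad Y_{e,i}=GX_i+Z_i .
$$
The noises are independent of the message and of the encoder's randomness.

As in [1], Bob's noise is i.i.d. with an unknown law in
$$
\mathcal S_b=\{P:\ W_2(P,\mathcal N(0,\Sigma_b))\le r_b\}.
$$
A sequence of codes is *reliable* if Bob's average error probability tends to zero uniformly over $\mathcal S_b$. By Fano's inequality, reliable codes have $\log|\mathcal M_n|=O(n)$.

For Eve, let $Z_\circ^n\sim\mathcal N(0,\Sigma_\circ)^{\otimes n}$. Let $\mathcal W_n$ be the set of laws of $Z^n$ that admit a coupling with
$$
\mathbb E\|Z^n-Z_\circ^n\|^2\le nr^2 .
$$
This is a $W_2$ ball on the block, and it contains every i.i.d. law whose marginal is within $r$ of $\mathcal N(0,\Sigma_\circ)$. Let $\mathcal W_n^{\rm as}\subset\mathcal W_n$ consist of the laws that admit a coupling with $\|Z^n-Z_\circ^n\|^2\le nr^2$ almost surely. We define two limits.

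- The *secrecy capacity* $C_s$ is the supremum of $\liminf_n\frac1n\log|\mathcal M_n|$ over reliable codes with $\sup_{\mathcal W_n^{\rm as}}I(M;Y_e^n)\to0$.
- The *equivocation capacity* $C_e$ is the supremum of $\liminf_n\frac1n\inf_{\mathcal W_n}H(M|Y_e^n)$ over reliable codes.

Two definitions are needed because $\mathcal W_n$ contains laws under which $Z^n=0$ with a fixed positive probability. For invertible $G$, this rules out vanishing leakage at a positive rate over all of $\mathcal W_n$.

Ordinary wiretap codes fail in this model, even against i.i.d. noise. Suppose that $X^n$ takes countably many values, and round each coordinate of $Z_\circ^n$ to $\eta\mathbb Z$. For small $\eta$, the resulting law is in $\mathcal W_n^{\rm as}$. For all but countably many $\eta$, no two values of $GX^n$ are congruent modulo $\eta$, so Eve recovers $GX^n$ exactly.

### B. Invertible Eavesdropper Matrix

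Let $G$ be invertible, and put
$$
\bar H=HG^{-1},\qquad \mathcal K=\{K\succeq0:\ \operatorname{tr}(G^{-1}KG^{-\top})\le B\}.
$$
Let $\mathcal F$ be the set of tuples $(D,N,W,S)$ such that
$$
\begin{gathered}
0\prec D\preceq\Sigma_\circ,\qquad N\succ0,\qquad W\succeq0,\qquad \bar HN\bar H^\top\preceq S,\\
\mathrm{BW}(S,\Sigma_b)\le r_b,\qquad \mathrm{BW}(N,D)^2+\mathrm{BW}(W,\Sigma_\circ-D)^2\le r^2 .
\end{gathered}\tag{1}
$$
Define
$$
\Phi(K;D,N,W)=\frac12\log\frac{|\Sigma_\circ|}{|D|}-\frac12\log\frac{|K+N+W|}{|K+N|},\qquad
\Phi^\star=\inf_{\mathcal F}\ \max_{K\in\mathcal K}\Phi. \tag{2}
$$

**Theorem II.1 (Robust secrecy capacity).** *If $G$ is invertible, then*
$$
C_s=C_e=(\Phi^\star)^+ .
$$
*If $\Phi^\star<0$, then for every reliable sequence of codes there are laws in $\mathcal W_n^{\rm as}$ under which Eve decodes $M$ with probability tending to one.*

*Proof.* Section III-B shows that $C_s,C_e\le(\Phi^\star)^+$ and proves the last assertion. Section III-C shows that $C_s,C_e\ge(\Lambda^\star)^+$, with $\Lambda^\star$ defined in (4) below. Lemma II.2 closes the gap. ∎

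To define $\Lambda^\star$, let $\mathcal B=\{S\succeq0:\mathrm{BW}(S,\Sigma_b)\le r_b\}$ and
$$
\mathcal G=\left\{\Gamma=\begin{pmatrix}\Sigma_\circ&F^\top\\F&T\end{pmatrix}\succeq0:\ \operatorname{tr}(\Sigma_\circ+T-2F)\le r^2\right\}.
$$
Write $Q=T-F\Sigma_\circ^{-1}F^\top$. For $0\prec A\preceq K$, set
$$
I_b(S)=\frac12\log\frac{|\bar HK\bar H^\top+S|}{|\bar HA\bar H^\top+S|},\qquad
I_e(\Gamma)=\frac12\log\frac{|K+T|\,|A+Q|}{|A+T|\,|A|}, \tag{3}
$$
and
$$
R_b=\inf_{S\in\mathcal B,\ S\succ0}I_b(S),\qquad R_e=\max_{\Gamma\in\mathcal G}I_e(\Gamma),\qquad
\Lambda^\star=\sup_{0\prec A\preceq K,\ K\in\mathcal K}(R_b-R_e). \tag{4}
$$

**Lemma II.2 (Duality).** $\Phi^\star\le\Lambda^\star$.

*Proof.* See Appendix A. ∎

The two expressions describe the two sides of a game. In (4), the transmitter sends a codeword of covariance $K-A$ together with Gaussian artificial noise of covariance $A$.

In (2), the adversary splits the nominal noise into a quantization codeword and a residual of covariance $D$. It spends its transportation budget on changing their covariances to $W$ and $N$. The first term of $\Phi$ is the rate of the quantizer, and the second is the rate at which Eve can learn the codeword from her own observation. Once she knows the codeword, the constraint $\bar HN\bar H^\top\preceq S$ lets her simulate one of Bob's channels. Thus her equivocation is at most the part of the quantizer's rate that she fails to learn.

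For scalar channels, the formula reduces to a maximization over an interval.

**Corollary II.3 (Scalar channel).** *Let $d=1$, $H=G=1$, $\Sigma_\circ=\sigma^2$, $\Sigma_b=\sigma_b^2$, and $s=\sigma_b+r_b$. If $s+r\ge\sigma$, then $C_s=0$. If $s+r<\sigma$, then*
$$
C_s=\frac12\log^+\frac{\sigma^2(B+s^2)}{\displaystyle\max_{|t|\le r}\,(s+t)^2(B+s^2+w_t^2)},\qquad
w_t=\sqrt{\sigma^2-(s+t)^2}+\sqrt{r^2-t^2}, \tag{5}
$$
*and $C_s$ is strictly smaller than the secrecy capacity with the worst i.i.d. Gaussian noises,*
$$
C_G=\frac12\log\Big(1+\frac B{s^2}\Big)-\frac12\log\Big(1+\frac B{(\sigma-r)^2}\Big).
$$

*Proof.* See Appendix B. ∎

Formula (5) has three consequences for $s+r<\sigma$.

1. *Secrecy requires a minimum power.* We have $C_s=0$ exactly when
$$
B\le\max_{|t|\le r}\frac{(s+t)^2w_t^2}{\sigma^2-(s+t)^2}-s^2 .
$$
Taking $t=r$ shows that this threshold is at least $r(2s+r)$. In contrast, $C_G>0$ for every $B>0$.

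2. *The Gaussian value is wrong at first order in $r$.* Let $C_0$ be the value of $C_G$ at $r=0$, and let $\gamma=B/(\sigma(B+\sigma^2))$. As $r\to0$,
$$
C_G=C_0-\gamma r+O(r^2),\qquad C_s=C_0-r\sqrt{\gamma^2+s^{-2}-\sigma^{-2}}+O(r^2). \tag{6}
$$

3. *An arbitrarily noisy eavesdropper still costs rate.* As $\sigma\to\infty$, $C_s$ tends to $\frac12\log^+\frac{B+s^2}{(s+r)^2}$. This is strictly below the compound capacity $\frac12\log(1+B/s^2)$ of [1].

### C. Singular Eavesdropper Matrix

**Theorem II.4 (Null-space signaling).** *If $G$ is singular, then for every $r>0$,*
$$
C_s=C_e=\inf_{S\in\mathcal B,\ S\succ0}\ \ \max_{K\succeq0,\ GK=0,\ \operatorname{tr}K\le B}\ \frac12\log\frac{|HKH^\top+S|}{|S|}. \tag{7}
$$
*The same holds if Eve's noise is also required to be i.i.d.*

*Proof.* An output direction that receives no signal can carry a complete description of Eve's noise. See Appendix C. ∎

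For example, let $H=G=\operatorname{diag}(1,0)$, $\Sigma_b=I$, $\Sigma_\circ=4I$ and $r_b=0$. The secrecy capacity is positive at $r=0$ and zero for every $r>0$. This discontinuity occurs within the i.i.d. ambiguity model of [1].

## III. Proof of Theorem II.1

We regard $GX_i$ as the channel input and call it $X_i$. The channel becomes $Y_{b,i}=\bar HX_i+Z_{b,i}$, $Y_{e,i}=X_i+Z_i$, and the power constraint becomes $\frac1n\sum_iX_iX_i^\top\in\mathcal K$.

### A. Useful Results

We use the following known facts.

**(F1) Gelbrich's bound [19].** The minimum of $\mathbb E\|Z-Z'\|^2$ over random vectors with covariances $\Sigma,\Sigma'$ is $\mathrm{BW}(\Sigma,\Sigma')^2$. It is attained by a centered jointly Gaussian pair. Since this is the minimum of a linear function over joint covariances, $\mathrm{BW}^2$ is jointly convex.

**(F2) Worst additive noise [20, Lem. II.2, II.3].** For $V\succeq0$, the function $S\mapsto\frac12\log(|V+S|/|S|)$ is convex and nonincreasing on $S\succ0$. It is a lower bound on $I(X_g;X_g+Z)$ when $X_g\sim\mathcal N(0,V)$ is independent of $Z$ and $Z$ has covariance $S$.

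**(F3) Soft covering [21, Sec. VII].** Draw an i.i.d. codebook from $P_U$ at a rate above $I(U;Y)$, and pass a uniformly chosen codeword through the memoryless channel $P_{Y|U}$. The expected TV distance between the output law and $P_Y^{\otimes n}$ tends to zero.

**(F4) Strong extractors [22, Thm. 6.17].** Given a finite set $\mathcal J$, $h\le\log|\mathcal J|$ and $\epsilon>0$, there is a map $\mathrm{Ext}:\mathcal J\times\mathcal U\to\mathcal M$ with
$$
|\mathcal U|=O(\epsilon^{-2}\log|\mathcal J|),\qquad \log|\mathcal M|=h-2\log(1/\epsilon)-O(1),
$$
and the following property. If $\max_j\mathbb P[J=j]\le2e^{-h}$ and $\Upsilon$ is uniform on $\mathcal U$ and independent of $J$, then $(\mathrm{Ext}(J,\Upsilon),\Upsilon)$ is within $\epsilon$ of uniform in TV.

**(F5) Universal codes [23, Thm. 10.2].** Fix finite alphabets and rates $0<R'<R$. For all large $m$ and every type $\pi$ of length $m$, there is a code of composition $\pi$ and rate at least $R'$ whose maximal error is at most $e^{-cm}$ on every memoryless channel with mutual information at least $R$ under $\pi$.

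We also need two properties of (3). Computing $|\Gamma+\operatorname{diag}(0,A)|$ through each of its Schur complements gives
$$
I_e(\Gamma)=\frac12\log\frac{|K+T|\,|\Delta|}{|A|\,|\Sigma_\circ|},\qquad \Delta=\Sigma_\circ-F^\top(A+T)^{-1}F\succ0. \tag{8}
$$
Schur complements are concave, monotone and positively homogeneous. Hence $I_e$ is concave on $\mathcal G$, while $I_b$ is convex by (F2). For $0<\tau\le1$, monotonicity also gives
$$
\begin{aligned}
S'\succeq\tau S&\ \Longrightarrow\ I_b(S')\le I_b(S)-\tfrac d2\log\tau,\\
\Gamma'\succeq\tau\Gamma&\ \Longrightarrow\ I_e(\Gamma')\ge I_e(\Gamma)+d\log\tau .
\end{aligned}\tag{9}
$$

**Lemma III.1 (A code for Bob).** *Let $0\preceq A\preceq K$, $V=K-A$, and $0<\delta<R_b$. For all large $m$, there is a code of length $m$ and rate at least $R_b-\delta$ with the following properties.*

1. *It has $e^{O(m)}$ codewords, whose letters are bounded uniformly in $m$.*
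2. *A uniformly drawn codeword $v^m$ satisfies $\mathbb Ev^m=0$ and $\frac1m\sum_i\mathbb Ev_iv_i^\top\preceq V+\delta I$.*
3. *Its maximal error on the channel $v\mapsto\bar H(v+\Xi)+Z_b$, with independent $\Xi\sim\mathcal N(0,A)$, is at most $e^{-cm}$ for every law of $Z_b$ in $\mathcal S_b$.*

*Proof.* Let $X_g\sim\mathcal N(0,V)$. The covariance $S_P$ of any $P\in\mathcal S_b$ lies in $\mathcal B$, by (F1). Add independent $\mathcal N(0,t\Sigma_b)$ noise to the output, and note that $(S_P+t\Sigma_b)/(1+t)$ is a positive definite member of $\mathcal B$. Data processing, (F2), (9) and the limit $t\downarrow0$ give
$$
I(X_g;\bar H(X_g+\Xi)+Z_b)\ge R_b\quad\text{for all }P\in\mathcal S_b. \tag{10}
$$

Let $\kappa_j$ be finite-range quantizers with $\|\kappa_j(x)\|\le\|x\|$ that converge to the identity uniformly on compact sets. Put $X_{(j)}=\kappa_j(X_g)$. Then $\mathbb EX_{(j)}X_{(j)}^\top\to V$, and
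$$
\liminf_{j\to\infty}\ \inf_{P\in\mathcal S_b}I\big(X_{(j)};\kappa_j(\bar H(X_{(j)}+\Xi)+Z_b)\big)\ge R_b .
$$
Indeed, $\mathcal S_b$ is weakly compact, so any sequence of laws violating this bound has a weakly convergent subsequence. Along it, the input-output pair converges weakly to a pair as in (10). This contradicts the lower semicontinuity of mutual information.

Fix a large $j$, and apply (F5) with types converging to the law of $X_{(j)}$. Finally, subtract the mean codeword from every codeword. This only decreases the second moment, and Bob undoes the shift before quantizing. ∎

### B. Proof of Theorem II.1: upper bound

For small $\eta>0$, the tuple
$$
f_0=(\eta I,\ \eta I,\ \Sigma_\circ-\eta I,\ \Sigma_b) \tag{11}
$$
lies in $\mathcal F$ and uses none of the budget $r^2$. The set $\mathcal F$ is convex, and $\max_K\Phi$ is continuous on it. By mixing with $f_0$, it therefore suffices to treat a tuple $(D,N,W,S)$ for which the last inequality in (1) is strict.

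Put $T=N+W$ and $R_q=\frac12\log(|\Sigma_\circ|/|D|)$. Let $K_*$ minimize
$$
\mathcal I(K)=\frac12\log\frac{|K+T|}{|K+N|}
$$
over $\mathcal K$, so that $\bar\Phi:=\max_K\Phi=R_q-\mathcal I(K_*)$. Fix $\delta>0$ and a reliable sequence of codes.

*The noise.* Let $(U_\circ,U)$ and $(E_\circ,E)$ be independent optimal Gaussian couplings from (F1), with marginal covariances $(\Sigma_\circ-D,W)$ and $(D,N)$, respectively. Draw $\lceil e^{n(R_q+\delta)}\rceil$ independent codeword pairs $(U_\circ^n(\ell),U^n(\ell))$ with i.i.d. letters. For a uniform index $\ell$ and independent i.i.d. $(E_\circ^n,E^n)$, set
$$
\tilde Z_\circ^n=U_\circ^n(\ell)+E_\circ^n,\qquad \tilde Z^n=U^n(\ell)+E^n .
$$
For each codebook, couple $\tilde Z_\circ^n$ maximally with $Z_\circ^n\sim\mathcal N(0,\Sigma_\circ)^{\otimes n}$. Let $Z^n=\tilde Z^n$ if $\|\tilde Z^n-Z_\circ^n\|^2\le nr^2$, and let $Z^n=Z_\circ^n$ otherwise. For every codebook, the law of $Z^n$ is then in $\mathcal W_n^{\rm as}$.

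Probabilities below are averaged over the codebook. Since $I(U_\circ;U_\circ+E_\circ)=R_q$, (F3) gives $\mathbb P[\tilde Z_\circ^n\ne Z_\circ^n]\to0$. By the law of large numbers, $\frac1n\|\tilde Z^n-\tilde Z_\circ^n\|^2$ converges in probability to a constant below $r^2$. Hence $\mathbb P[Z^n\ne\tilde Z^n]\to0$, and we may analyze $\tilde Y^n=X^n+\tilde Z^n$ in place of $Y_e^n$.

*Eve's list.* Eve uses a Gaussian decoding metric, as in [24]:
$$
\mu(u^n,y^n)=\log\frac{\varphi_{K_*+N}(y^n-u^n)}{\varphi_{K_*+T}(y^n)} .
$$
She lists every index $\ell'$ with $\mu(U^n(\ell'),\tilde Y^n)\ge n(\mathcal I(K_*)-\delta)$.

Condition on $X^n=x^n$, and let $\hat K=\frac1n\sum_ix_ix_i^\top\in\mathcal K$. For the true index,
$$
\begin{aligned}
\tfrac1n\mathbb E\mu&=\mathcal I(K_*)+\tfrac12\operatorname{tr}\big[(K_*+T)^{-1}(\hat K+T)-(K_*+N)^{-1}(\hat K+N)\big]\\
&=\mathcal I(K_*)+\langle\nabla\mathcal I(K_*),\hat K-K_*\rangle\ \ge\ \mathcal I(K_*),
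\end{aligned}
$$
by the optimality of $K_*$. The variance of $\mu$ is $O(n)$, uniformly in $x^n$. So the true index is listed with probability tending to one.

A codeword with $\ell'\ne\ell$ is independent of $\tilde Y^n$, and $\mathbb E\,e^{\mu(U^n(\ell'),y^n)}=1$ for every $y^n$. By Markov's inequality, the expected number of wrong indices on the list is at most $e^{n(\bar\Phi+2\delta)}$.

*From indices to messages.* Eve draws i.i.d. $\Xi'_i\sim\mathcal N(0,S-\bar HN\bar H^\top)$. For each listed $\ell'$, she applies Bob's decoder to
$$
\bar H\big(\tilde Y^n-U^n(\ell')\big)+\Xi'^{\,n}.
$$
For the true index, this is Bob's channel with i.i.d. noise of law $\mathcal N(0,S)\in\mathcal S_b$. Thus, with probability tending to one, she obtains at most $e^{n(\bar\Phi^++3\delta)}$ messages, one of which is $M$.

Fix a sequence of codebooks for which this holds. Fano's inequality for lists and $\log|\mathcal M_n|=O(n)$ give
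$$
H(M|Y_e^n)\le n(\bar\Phi^++3\delta)+o(n)
$$
for a law in $\mathcal W_n^{\rm as}\subset\mathcal W_n$. Letting $\delta\downarrow0$ and optimizing the tuple proves $C_s,C_e\le(\Phi^\star)^+$.

If $\Phi^\star<0$, choose the tuple and $\delta$ so that $\bar\Phi+2\delta<0$. With probability tending to one, the list then contains only the true index, and Eve decodes $M$. ∎

### C. Proof of Theorem II.1: lower bound

Fix $(A,K)$ as in (4) with $R_b>R_e$. Scaling $(A,K)$ by $\tau<1$ lowers $R_b$ by at most $\frac d2\log\frac1\tau$, by (9), and changes $R_e$ continuously. We may therefore assume that $K+2\delta I\in\mathcal K$ for all small $\delta>0$.

*The signal.* Let $m=\lfloor\sqrt n\rfloor$ and $k=\lfloor n/m\rfloor-1$. Let $J$ be uniform on the set $\mathcal J$ of $k$-tuples of codewords from Lemma III.1. Let $v^n(J)$ be their concatenation, padded with zeros to length $n$. For large $n$,
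$$
n(R_b-2\delta)\le\log|\mathcal J|=O(n). \tag{12}
$$
With independent artificial noise $\Xi^n\sim\mathcal N(0,A)^{\otimes n}$, put
$$
O^n=v^n(J)+\Xi^n+Z^n .
$$
Let $p$ and $p_O$ be the densities of $\Xi^n+Z^n$ and $O^n$. The information density of $(J,O^n)$ is
$$
\imath=\log\frac{p(\Xi^n+Z^n)}{p_O(O^n)} .
$$

*A quadratic bound on $\imath$.* Let $\Gamma_*$ attain $R_e$, with associated matrices $F_*,T_*,\Delta_*$. Put $P_*=F_*^\top(A+T_*)^{-1}$. Couple $Z^n$ with $Z_\circ^n$ as in the definition of its ambiguity set, independently of $(J,\Xi^n)$, and define
$$
\psi=\log\frac{\varphi_A(\Xi^n)\,\varphi_{\Sigma_\circ}(Z_\circ^n)}{\varphi_{\Delta_*}\big(Z_\circ^n-P_*(\Xi^n+Z^n)\big)\,\varphi_{K+T_*}(O^n)} .
$$
Then $\imath-\psi=\log\xi_1+\log\xi_2$, where
$$
\xi_1=\frac{\varphi_{K+T_*}(O^n)}{p_O(O^n)},\qquad
\xi_2=\frac{p(\Xi^n+Z^n)\,\varphi_{\Delta_*}\big(Z_\circ^n-P_*(\Xi^n+Z^n)\big)}{\varphi_A(\Xi^n)\,\varphi_{\Sigma_\circ}(Z_\circ^n)} .
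$$
Clearly $\mathbb E\xi_1=1$. Integrating first over $\Xi^n$ and then over $Z_\circ^n$ gives
$$
\mathbb E\xi_2=\iint p(y)\,\varphi_{\Delta_*}(z-P_*y)\,dy\,dz=1 .
$$
By the inequalities of Jensen and Markov,
$$
\mathbb E\imath\le\mathbb E\psi,\qquad \mathbb P[\imath>\psi+2\sqrt n]\le2e^{-\sqrt n}. \tag{13}
$$

Let $\hat\Gamma$ be the empirical second-moment matrix of the pairs $(Z_{\circ,i},Z_i)$, and let $c_1=\frac12\operatorname{tr}(K+T_*)^{-1}$. Expanding $\psi$, and using (8) and property 2 of Lemma III.1, we get
$$
\tfrac1n\mathbb E[\psi\mid Z_\circ^n,Z^n]\le g(\hat\Gamma)+c_1\delta. \tag{14}
$$
Here $g$ is the affine function
$$
g(\Gamma)=R_e-\tfrac d2+\tfrac12\operatorname{tr}\Big[(K+T_*)^{-1}(K+\Gamma_{22})+\Delta_*^{-1}\mathcal E(\Gamma)-\Sigma_\circ^{-1}\Gamma_{11}\Big],
$$
with
$$
\mathcal E(\Gamma)=\begin{pmatrix}I&-P_*\end{pmatrix}\big(\Gamma+\operatorname{diag}(0,A)\big)\begin{pmatrix}I&-P_*\end{pmatrix}^{\!\top}.
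$$
The map $\mathcal E$ is the first-order expansion of $\Delta$ at $\Gamma_*$. By (8), the restriction of $g$ to $\mathcal G$ is therefore the tangent of $I_e$ at its maximizer. Since $\mathcal G$ is convex,
$$
g\le R_e\quad\text{on }\mathcal G. \tag{15}
$$

*Concentration.* Condition on noise sequences with $\|Z_\circ^n\|^2+\|Z^n\|^2=O(n)$. The random part of $\psi$ consists of three terms.

- A sum of i.i.d. quadratic forms in the $\Xi_i$.
- A term linear in $\Xi^n$. Given $J$, it is centered Gaussian with variance $O(n)$.
- A sum of $k$ independent functions of the inner codewords. The $a$-th is bounded by $O(m+\sqrt m\,\|Z^{(a)}\|)$, where $Z^{(a)}$ is the noise in its sub-block. The squares of these bounds sum to $O(n^{3/2})$.

Gaussian tail bounds and Hoeffding's inequality show that $\psi$ exceeds its conditional mean by $n\delta$ with probability at most $e^{-c\sqrt n}$.

The same decomposition shows that $v^n(J)+\Xi^n$ violates the power constraint with probability at most $e^{-c\sqrt n}$. This remains true if one more inner codeword is placed in the padding. In both schemes below, the encoder sends zero when a violation would occur. Bob decodes all the inner codewords except with probability $(k+1)e^{-cm}+e^{-c\sqrt n}\to0$.

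*Equivocation.* Take $M=J$ and $X^n=v^n(J)+\Xi^n$. For a law in $\mathcal W_n$ we have $\mathbb E\hat\Gamma\in\mathcal G$, so (13)–(15) give
$$
I(J;O^n)\le n(R_e+c_1\delta).
$$
Enforcing the power constraint changes Eve's equivocation by at most $\log2+e^{-c\sqrt n}\log|\mathcal J|$. By (12), $C_e\ge R_b-R_e-(c_1+2)\delta$.

*Strong secrecy.* Consider a law in $\mathcal W_n^{\rm as}$, and fix $\eta>0$. Except with probability $e^{-cn}$, the matrix $\hat\Gamma$ lies in the compact set
$$
\{\Gamma\succeq0:\ \|\Gamma_{11}-\Sigma_\circ\|\le\eta,\ \ \operatorname{tr}(\Gamma_{11}+\Gamma_{22}-2\Gamma_{21})\le r^2\}.
$$
These sets decrease to $\mathcal G$ as $\eta\downarrow0$. By (15), we can choose $\eta$ so that $g\le R_e+\delta$ on the set. Combining this with (13), (14) and the concentration bound gives, for large $n$,
$$
\mathbb P\big[\imath>n(R_e+(c_1+3)\delta)\big]\le e^{-c\sqrt n}.
$$
The posterior probability of $J$ is $P(J|O^n)=e^{\imath}/|\mathcal J|$. Hence, uniformly over $\mathcal W_n^{\rm as}$,
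$$
\mathbb P\big[P(J|O^n)>e^{-h}\big]\le e^{-c\sqrt n},\qquad h=n\big(R_b-R_e-(c_1+5)\delta\big). \tag{16}
$$

Take $\delta$ small enough that $h>0$, and apply (F4) with $\epsilon=n^{-2}$. The seed $\Upsilon$ has $O(n^5)$ values, so it can be sent as one inner codeword in the padding.

First suppose that $(J,\Upsilon)$ is uniform and $M=\mathrm{Ext}(J,\Upsilon)$, and ignore the power constraint. Then $Y_e^n$ is a function of $(O^n,\Upsilon)$, and $\Upsilon$ is independent of $(J,O^n)$. Let $\beta(o)$ be the posterior mass, given $O^n=o$, of the indices with $P(j|o)>e^{-h}$. If $\beta(o)\le\frac12$, removing these indices and renormalizing changes the posterior by $\beta(o)$ in TV and leaves all masses at most $2e^{-h}$. So for every $o$, the conditional law of $(M,\Upsilon)$ is within $n^{-2}+2\beta(o)$ of uniform. By (16), the law of $(M,Y_e^n)$ is within $O(n^{-2})$ of a law under which $M$ is uniform and independent of $Y_e^n$.

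The actual encoder receives a uniform $M$ and draws $(J,\Upsilon)$ uniformly from $\mathrm{Ext}^{-1}(M)$, or arbitrarily if this set is empty. It also enforces the power constraint. These changes alter the joint law by $O(n^{-2})$ in TV. Bob recovers $M$ by applying $\mathrm{Ext}$, so the code is reliable.

The TV distance $\tau_n$ between $P_{MY_e^n}$ and $P_MP_{Y_e^n}$ is $O(n^{-2})$. With $h_2$ the binary entropy function, the continuity bound for entropy gives
$$
I(M;Y_e^n)\le\tau_n\log|\mathcal M|+h_2(\tau_n)=O(1/n),
$$
uniformly over $\mathcal W_n^{\rm as}$. The rate is $h/n-o(1)$. Letting $\delta\downarrow0$ and optimizing $(A,K)$ proves $C_s,C_e\ge(\Lambda^\star)^+$. ∎

## IV. Conclusion

For square channel matrices and nondegenerate Gaussian centers, we determined the secrecy and equivocation capacities under a block transportation budget on the eavesdropper's noise (Theorems II.1 and II.4). For the limits studied in [1], it is enough to consider the Gaussian members of the ball. For secrecy, the worst i.i.d. Gaussian noise overstates the capacity, already at first order in the radius in the scalar case.

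Two cases are not settled here. If $G$ is invertible and Eve's noise is required to be i.i.d., Theorem II.1 gives only a lower bound. We also do not treat an eavesdropper with fewer antennas than the transmitter. That case cannot be reduced to Theorem II.4 by adding zero rows to $G$, because the added outputs would themselves help her.

## Appendix A. Proof of Lemma II.2

Let $\Lambda(A,K;S,\Gamma)=I_b(S)-I_e(\Gamma)$. This function is convex in $(S,\Gamma)$ but need not be concave in $(A,K)$, so the usual minimax theorems do not apply. We find a point that is stationary for both players and convert it into a tuple for (2).

*Step 1: a stationary point.* Let $\Gamma_0\in\mathcal G$ have blocks $F=\Sigma_\circ$ and $T=\Sigma_\circ+(r^2/d)I$. For $\epsilon\in(0,1)$, restrict the adversary to
$$
\mathcal Y_\epsilon=(1-\epsilon)(\mathcal B\times\mathcal G)+\epsilon(\Sigma_b,\Gamma_0).
$$
Since $Q$ is concave in $\Gamma$, every point of this set satisfies
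$$
S\succeq\epsilon\Sigma_b,\qquad T\succeq Q\succeq(\epsilon r^2/d)I. \tag{17}
$$
Choose $\kappa>0$ with $\kappa I\in\mathcal K$. For $0<\zeta<\kappa$, restrict the transmitter to
$$
\mathcal X_\zeta=\{(A,K):\ \zeta I\preceq A\preceq K,\ K\in\mathcal K\}.
$$

Both sets are compact and convex, and $\Lambda$ is smooth near their product. Apply Brouwer's theorem to the map that sends $(x,y)$ to the projection of $(x+\nabla_x\Lambda,\ y-\nabla_y\Lambda)$ onto $\mathcal X_\zeta\times\mathcal Y_\epsilon$. At a fixed point $(A,K;S,\Gamma)$,
$$
\langle\nabla_A\Lambda,A'-A\rangle+\langle\nabla_K\Lambda,K'-K\rangle\le0\quad\text{for all }(A',K')\in\mathcal X_\zeta. \tag{18}
$$
Also, $(S,\Gamma)$ is a stationary point, and hence a minimizer, of the convex function $\Lambda(A,K;\cdot)$ on $\mathcal Y_\epsilon$. By (9) with $\tau=1-\epsilon$,
$$
\Lambda(A,K;S,\Gamma)\le\Lambda^\star-\tfrac{3d}2\log(1-\epsilon). \tag{19}
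$$

With $J_b=\bar H^\top(\bar HA\bar H^\top+S)^{-1}\bar H$, the gradients are
$$
\begin{aligned}
2\nabla_A\Lambda&=A^{-1}-(A+Q)^{-1}+(A+T)^{-1}-J_b,\\
2\nabla_K\Lambda&=\bar H^\top(\bar HK\bar H^\top+S)^{-1}\bar H-(K+T)^{-1}.
\end{aligned}\tag{20}
$$
By (17), every term except $A^{-1}$ is bounded independently of $\zeta$. Taking $A'=K'=\kappa I$ in (18) therefore bounds $\operatorname{tr}A^{-1}$ independently of $\zeta$. We fix $\zeta$ so small that $A\succ\zeta I$.

*Step 2: splitting the noise.* Let $(Z_\circ,Z)\sim\mathcal N(0,\Gamma)$ and $L=(A+Q)^{-1}F\Sigma_\circ^{-1}$. Then $Z=(A+Q)LZ_\circ+Z'$, where $Z'\sim\mathcal N(0,Q)$ is independent of $Z_\circ$. Introduce Costa's auxiliary variable
$$
\Omega=Z-ALZ_\circ=QLZ_\circ+Z' .
$$
Let $(U_\circ,U)=\mathbb E[(Z_\circ,Z)\mid\Omega]$ and $(E_\circ,E)=(Z_\circ-U_\circ,\ Z-U)$. Then $E=ALE_\circ$, and the covariances of $E_\circ$, $E$ and $U$ are
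$$
D=(\Sigma_\circ^{-1}+L^\top QL)^{-1},\qquad N=ALDL^\top A,\qquad W=T-N .
$$
In particular, $0\prec D\preceq\Sigma_\circ$ and $N,W\succeq0$. By orthogonality and (F1),
$$
r^2\ge\mathbb E\|E-E_\circ\|^2+\mathbb E\|U-U_\circ\|^2\ge\mathrm{BW}(N,D)^2+\mathrm{BW}(W,\Sigma_\circ-D)^2. \tag{21}
$$

Put $\Psi=D^{-1}+L^\top AL=\Sigma_\circ^{-1}+L^\top(A+Q)L$, and note that
$$
A+T=(A+Q)+(A+Q)L\Sigma_\circ L^\top(A+Q).
$$
The Woodbury identity and the matrix determinant lemma give
$$
\begin{aligned}
(A+N)^{-1}&=A^{-1}-L\Psi^{-1}L^\top,& |A+N|&=|A|\,|D|\,|\Psi|,\\
(A+T)^{-1}&=(A+Q)^{-1}-L\Psi^{-1}L^\top,& |A+T|&=|A+Q|\,|\Sigma_\circ|\,|\Psi|.
\end{aligned}
$$
Eliminating $\Psi$ and using (20), we obtain
$$
\Theta:=2\nabla_A\Lambda=(A+N)^{-1}-J_b,\qquad
\frac{|A+T|\,|A|}{|A+Q|}=\frac{|\Sigma_\circ|\,|A+N|}{|D|}. \tag{22}
$$

*Step 3: the residual noise is no worse than Bob's.* Since $A\succ\zeta I$, we may decrease $A$ slightly in any positive semidefinite direction with $K$ fixed. Thus (18) gives $\Theta\succeq0$. This says that the matrix
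$$
(\bar HA\bar H^\top+S)^{-1/2}\,\bar H\,(A+N)^{1/2}
$$
has operator norm at most one. The same statement for its transpose reads $\bar H(A+N)\bar H^\top\preceq\bar HA\bar H^\top+S$, that is,
$$
\bar HN\bar H^\top\preceq S. \tag{23}
$$

*Step 4: matching values and gradients.* Let $V=K-A$. Taking $A'=K'=K$ in (18) gives $\langle\Theta,V\rangle\le0$. Both matrices are positive semidefinite, so $\Theta V=V\Theta=0$. Hence $V(A+N)^{-1}=VJ_b$, and
$$
K+N=(I+VJ_b)(A+N). \tag{24}
$$
Taking determinants,
$$
I_b(S)=\frac12\log|I+VJ_b|=\frac12\log\frac{|K+N|}{|A+N|}.
$$
Together with (3) and (22), this gives
$$
\Lambda(A,K;S,\Gamma)=\frac12\log\frac{|\Sigma_\circ|\,|K+N|}{|D|\,|K+T|}=\Phi(K;D,N,W). \tag{25}
$$

Next, invert (24) and use $\Theta(I+VJ_b)=\Theta$:
$$
(K+N)^{-1}=\Theta+J_b(I+VJ_b)^{-1}=\Theta+\bar H^\top(\bar HK\bar H^\top+S)^{-1}\bar H .
$$
By (20), it follows that
$$
\nabla_A\Lambda+\nabla_K\Lambda=\tfrac12\big[(K+N)^{-1}-(K+T)^{-1}\big]=\nabla_K\Phi .
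$$
For $K'\in\mathcal K$ and small $t>0$, adding $t(K'-K)$ to both $A$ and $K$ keeps the pair in $\mathcal X_\zeta$. So (18) yields
$$
\langle\nabla_K\Phi(K;D,N,W),\,K'-K\rangle\le0\quad\text{for all }K'\in\mathcal K. \tag{26}
$$

*Step 5: conclusion.* By (21) and (23), the tuple $f=(D,N,W,S)$ satisfies (1), except that $N$ may be singular. With $f_0$ from (11), the tuple $f^{(t)}=(1-t)f+tf_0$ lies in $\mathcal F$ for $0<t\le1$. By (F2), $\Phi$ is concave in its first argument, so
$$
\Phi^\star\le\Phi(K;f^{(t)})+\max_{K'\in\mathcal K}\langle\nabla_K\Phi(K;f^{(t)}),\,K'-K\rangle .
$$
Since $K\succ0$ and $D\succ0$, the right side is continuous at $t=0$. By (25) and (26), it tends to $\Lambda(A,K;S,\Gamma)$ as $t\downarrow0$. Now apply (19) and let $\epsilon\downarrow0$. ∎

## Appendix B. Proof of Corollary II.3

The maximum in (2) is attained at $K=B$, and the constraints involving $S$ reduce to $N\le s^2$. If $s+r\ge\sigma$, the choice $D=\sigma^2$, $N=\min\{s,\sigma\}^2$, $W=0$ is feasible and gives $\Phi=0$.

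Now let $s+r<\sigma$. For $\theta,\phi\in(0,\pi/2]$, write
$$
(\sqrt D,\sqrt{\sigma^2-D})=\sigma(\sin\theta,\cos\theta),\qquad(\sqrt N,\sqrt W)=\rho(\sin\phi,\cos\phi).
$$
Feasibility means that these two points of the plane are within distance $r$ and that $\rho\sin\phi\le s$. It forces $\sigma\sin\theta\le s+r$, so $\theta$ is bounded away from $\pi/2$. Moreover,
$$
e^{2\Phi}=\frac{B+\rho^2\sin^2\phi}{(B+\rho^2)\sin^2\theta}
=1+\cot^2\theta\left(1-\frac{\rho^2}{B+\rho^2}\cdot\frac{\cos^2\phi}{\cos^2\theta}\right). \tag{27}
$$

If $\phi>\theta$, raising $\theta$ to $\phi$ preserves feasibility and lowers $\Phi$. If $\phi\le\theta$, increase both angles at the same speed until $\rho\sin\phi=s$. The distance between the points is unchanged, $\cot\theta$ decreases, and $\cos\phi/\cos\theta$ does not decrease. By (27), $\Phi^+$ does not increase.

We may thus take $N=s^2$. For $\sqrt D=s+t$, the largest feasible $\sqrt W$ is $w_t$, which gives (5). Values of $t$ with $s+t\le0$ do not affect the maximum in (5), since $t'=|s+t|-s$ does at least as well.

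The value $C_G>0$ is obtained from (27) at $\rho=\sigma-r$ and $\theta=\phi=\theta_0:=\arcsin\frac{s}{\sigma-r}$. Now set $\theta=\phi+\epsilon$. The squared distance between the points is $(\sigma-\rho)^2+2\sigma\rho(1-\cos\epsilon)$. Since $r>0$, it can be held at $r^2$, with $\rho\sin\phi=s$, by changing $\rho$ and $\phi$ by $O(\epsilon^2)$. Then $\Phi=C_G-\epsilon\cot\theta_0+O(\epsilon^2)$, so $C_s<C_G$.

To obtain (6), note that the maximization in (5) is that of
$$
\log(s+t)+\tfrac12\log\Big(B+s^2+\big(\sqrt{\sigma^2-(s+t)^2}+u\big)^2\Big)
$$
over $t^2+u^2=r^2$, $u\ge0$. The gradient of this function at the origin is
$$
\left(\frac1s-\frac s{B+\sigma^2},\ \ \frac{\sqrt{\sigma^2-s^2}}{B+\sigma^2}\right),
$$
whose squared norm is $\gamma^2+s^{-2}-\sigma^{-2}$. ∎

## Appendix C. Proof of Theorem II.4

Let $\Pi$ be the orthogonal projection onto $\ker G$.

*1) Converse.* Choose $w\ne0$ with $w^\top G=0$. Take a cubic lattice of covering radius at most $r$, rotated so that no nonzero lattice point is orthogonal to $w$. Almost every rotation has this property. Let $Z_i$ be the lattice point nearest to $Z_{\circ,i}$. This noise is i.i.d., and its block law lies in $\mathcal W_n^{\rm as}$.

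The number $w^\top Y_{e,i}=w^\top Z_i$ determines $Z_i$, so Eve knows $GX^n$. Give Bob i.i.d. $\mathcal N(0,S)$ noise, where $S\in\mathcal B$ and $S\succ0$. Since $(I-\Pi)X^n$ is a function of $GX^n$, Fano's inequality gives, for every reliable sequence of codes,
$$
\begin{aligned}
H(M|Y_e^n)\le H(M|GX^n)&\le I(X^n;Y_b^n\mid GX^n)+o(n)\\
&\le h(H\Pi X^n+Z_b^n)-h(Z_b^n)+o(n),
\end{aligned}
$$
where $h(\cdot)$ is differential entropy. The matrix $K=\frac1n\sum_i\mathbb E[\Pi X_iX_i^\top\Pi]$ is feasible in (7). By the maximum-entropy bound, the entropy difference is at most $\frac n2\log(|HKH^\top+S|/|S|)$. Taking the infimum over $S$ bounds both $C_s$ and $C_e$ by (7).

*2) Achievability.* The objective in (7) is concave in $K$ on a compact convex set and convex in $S$. By Sion's minimax theorem, the infimum and the maximum can be exchanged. Let $K$ attain the resulting max-min value, which we may assume is positive.

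Lemma III.1 holds for an arbitrary matrix $\bar H$. Apply it with $\bar H=H\Pi$, $A=0$ and covariance $\tau K$, where $\tau<1$. Concatenate inner codewords and enforce the power constraint as in Section III-C, and transmit $\Pi v^n(M)$. The code is reliable, and its rate approaches (7) as $\delta\downarrow0$ and then $\tau\uparrow1$. Since $G\Pi=0$, Eve's observation is independent of $M$ under every noise law. ∎
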